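\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumptions}

\begin{document}

\title{A sharp Chentsov theorem for individual statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most versions of Chentsov's theorem concern a metric that is defined on a large class of statistical models at once. Dowty proved a version for a single exponential family, using its independent and identically distributed extensions and a continuity condition. That condition compares samples of size of order $n$ which are equivalent up to an error $o(1)$. We prove that it is enough to compare samples which are equivalent up to an error $O(1/n)$, and that this holds on every regular model whose scores have four moments. The same hypothesis characterises the Amari--Chentsov tensor, and hence the $\alpha$-connections. The rate is optimal: with $o(1/n)$, both characterisations fail for exponential families of every dimension. We also show that exact invariance, with no continuity condition, determines the metric on continuous and lattice exponential families once sequential sampling is allowed. Finally, using independent samples that need not be identically distributed, we characterise the cumulant tensors of all orders.
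\end{abstract}

\section{Introduction}

A statistical model carries many Riemannian metrics, and Chentsov's theorem is the reason for preferring one of them. For finite sample spaces, it says that invariance under sufficient statistics leaves only the multiples of the Fisher information metric and, among affine connections, only the $\alpha$-connections \cite{Chentsov,AN}. Extensions to infinite sample spaces and to other tensors are due to Ay, Jost, L\^e and Schwachh\"ofer \cite{AJLS,SAJL}, L\^e \cite{Le}, Bauer, Bruveris and Michor \cite{BBM} and Fujiwara \cite{Fujiwara}. In these results the metric is given on a whole class of models, or on an infinite-dimensional space of densities.

Dowty \cite{Dowty} asked instead what singles out the Fisher metric on one given model. He considered an exponential family, its independent and identically distributed (IID) extensions, and their images under canonical sufficient statistics. He assumed that the $n$-fold extension multiplies the metric by $n$, that canonical statistics are isometries, and that the norms are computed by an affine-invariant function with a continuity property at the normal distribution. The central limit theorem then forces a multiple of the Fisher metric. The journal version of \cite{Dowty} also treats curved exponential families. Earlier, Matsumoto \cite{Matsumoto} had characterised Fisher information by monotonicity, asymptotic additivity and asymptotic lower semicontinuity. His metrics need not be Riemannian but are defined across models, and his theorem covers finite sample spaces and scores with four moments and a suitably regular density.

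The continuity conditions of both authors constrain the metric whenever an approximation error tends to zero, however slowly. This leaves open how much continuity is really needed. Two further problems are raised in \cite[\S\S6--7]{Dowty}. One is to treat general statistical models. The other is to characterise the Amari--Chentsov tensors, for which Dowty suggested Edgeworth expansions and a \emph{stronger} continuity condition.

In this paper we address all three questions. Our main result, Theorem~\ref{T:main}, applies to any regular model whose scores have four moments. It characterises the Fisher metric by IID scaling together with invariance under transformations that are sufficient up to a relative error $O(1/n)$. Dowty's assumptions imply ours, so his theorem is a special case. The same \emph{weakened} condition characterises the cubic Amari--Chentsov tensor. With larger error tolerances, two moments suffice for the metric and three for the cubic tensor, which is what their definitions require. Theorem~\ref{T:sharp} shows that $O(1/n)$ cannot be replaced by $o(1/n)$, and determines exactly the one-parameter exponential families that escape this obstruction.

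To get past the rate $1/n$ one must therefore assume something about other derived families, and we give two ways of doing so. With sequential sampling, the continuity condition can be dropped altogether (Theorem~\ref{T:exact}). With independent observations that have separate parameters, an error $O(n^{-N})$ with $N$ arbitrarily large is enough, and the invariant tensors of each order are the multiples of a cumulant (Theorem~\ref{T:higher}).

Sections~\ref{S:FI} and~\ref{S:derived} introduce the models, their derived families and our measure of approximate sufficiency. Section~\ref{S:assum} states the assumptions, and Section~\ref{S:main} proves the main theorem and its optimality. Sections~\ref{S:seq} and~\ref{S:higher} contain the two extensions. Section~\ref{S:disc} summarises the ideas informally, and the appendix proves a smoothing inequality.

\section{The Fisher metric and the Amari--Chentsov tensor}
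\label{S:FI}

Let $\Theta$ be a connected smooth manifold of dimension $d\ge1$, and let $\cM=\{P_\theta\mid\theta\in\Theta\}$ be a family of probability measures on a standard Borel space. We assume that $\theta\mapsto P_\theta$ is differentiable in the total variation norm $\|\cdot\|$, and that its derivative along $u\in T_\theta\Theta$ has the form $s_uP_\theta$. The score $s_u$ is linear in $u$ and has mean zero under $P_\theta$.

Write $\kappa_j(u)$ for the $j$th cumulant of $s_u$ under $P_\theta$. We identify a symmetric tensor $\tau$ with the homogeneous function $\tau(u)=\tau(u,\dots,u)$. The Fisher metric and the Amari--Chentsov tensor are then
\[
g^F(u)=\kappa_2(u)=\E s_u^2\qquad\text{and}\qquad\kappa_3(u)=\E s_u^3 .
\]
For $p\ge2$, we call $\cM$ \emph{$p$-regular} if $\E|s_u|^p<\infty$ for all $u$, and $\kappa_2$ is continuous on $T\Theta$ and positive on non-zero vectors. It is \emph{$\infty$-regular} if this holds for every $p$. By a \emph{metric} we mean a continuous Riemannian metric. Other tensors are not assumed to be continuous.

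A regular exponential family of full rank, with densities $\exp(\theta\cdot T-\psi(\theta))$, is $\infty$-regular, as are its curved subfamilies. In such a family, the vector $u=(\theta,a)$ has score $a\cdot(T-\nabla\psi(\theta))$, and $\kappa_j(u)=\partial_a^j\psi(\theta)$ for $j\ge2$. The Cauchy and logistic location-scale models are $\infty$-regular models that are not exponential families.

When $g^F$ is smooth, a \emph{statistical connection} is a torsion-free connection $\nabla$ for which $\nabla g^F$ is symmetric. It is determined by this cubic tensor, and the $\alpha$-connection is the one with $\nabla g^F=\alpha\kappa_3$ \cite{AN}.

\section{Derived families and approximate sufficiency}
\label{S:derived}

\subsection{IID extensions}

A \emph{tangent vector} is a pair $U=(P,XP)$, where $P$ is a probability measure on a standard Borel space and the score $X\in L^1(P)$ has mean zero. We put $\|U\|=\|XP\|=\E|X|$. The $n$-fold IID extension of $\cM$ is $\cM^n=\{P_\theta^n\}$. Each $u\in T_\theta\Theta$ gives a tangent vector $u^n$ to $\cM^n$, with base-point $P_\theta^n$ and score
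\[
S_n(u)=s_u(x_1)+\dots+s_u(x_n).
\]
For a $2$-regular model, the central limit theorem and uniform integrability give
\begin{equation}\label{E:norm}
\|u^n\|/\sqrt n\longrightarrow\sqrt{2\kappa_2(u)/\pi}.
\end{equation}

\subsection{Approximate sufficiency}

For tangent vectors $U=(P,XP)$ and $V=(Q,YQ)$, define
\[
\delta(U,V)=\inf_{K:\,KP=Q}\|K(XP)-YQ\|,\qquad
\Delta(U,V)=\max\{\delta(U,V),\delta(V,U)\},
\]
where $K$ ranges over Markov kernels. If $V$ is the image of $U$ under a sufficient statistic then $\Delta(U,V)=0$. In general, $\Delta$ measures the error made in converting each vector into the other.

Kernels with $KP=Q$ correspond to couplings $(\omega,\omega')$ of $P$ and $Q$, and under this correspondence
\begin{equation}\label{E:coupling}
K(XP)=\E[X(\omega)\mid\omega']\,Q .
\end{equation}
The quantity $\delta$ and the next lemma belong to Torgersen's theory of local comparison of experiments \cite{Torgersen}. We include a proof for completeness. Put $L_X(c)=\E|X-c|$.

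\begin{lemma}\label{L:def}
We have $\delta(U,V)=\sup_{c\in\R}\,(L_Y(c)-L_X(c))$, and the infimum defining $\delta$ is attained. Hence $\Delta(U,V)=\sup_c|L_X(c)-L_Y(c)|$.
\end{lemma}

\begin{proof}
Call the supremum $\epsilon$. It is non-negative, because $L_Y-L_X$ vanishes at infinity. If $KP=Q$ then
\[
L_Y(c)=\|YQ-cQ\|\le\|YQ-K(XP)\|+\|XP-cP\|,
\]
so $\delta\ge\epsilon$.

Conversely, we find a centred function $Y'$ of $Y$ with $\E|Y-Y'|\le\epsilon$ and $L_{Y'}\le L_X$. Take $Y'=Y$ if $\epsilon=0$, and $Y'=0$ if $\epsilon\ge\E|Y|$. Otherwise choose $a<0<b$ with $\E(a-Y)_+=\E(Y-b)_+=\epsilon/2$, and let $Y'$ be the point of $[a,b]$ nearest to $Y$. Then $L_{Y'}=L_Y-\epsilon\le L_X$ on $[a,b]$, and $L_{Y'}(c)=|c|\le L_X(c)$ elsewhere.

For centred variables, $L_{Y'}\le L_X$ says that $Y'$ is below $X$ in the convex order. By Strassen's theorem \cite{Strassen}, there is then a coupling with $\E[X\mid Y']=Y'$. Given $(X,Y')$, draw $\omega$ from $P(\,\cdot\mid X)$ and, independently, $\omega'$ from $Q(\,\cdot\mid Y')$. Then $\E[X\mid\omega']=Y'$, so (\ref{E:coupling}) gives a kernel with error $\E|Y-Y'|\le\epsilon$.
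\end{proof}

In particular, $\Delta(U,V)=0$ exactly when $X$ and $Y$ have the same law. In that case the two scores, regarded as statistics, map $U$ and $V$ without loss to the same tangent vector on $\R$.

\section{Invariance conditions}
\label{S:assum}

Let $\tau$ and $\tau^n$ be symmetric tensors of the same order on $\cM$ and $\cM^n$. For non-zero $u,v\in T\Theta$, possibly with different base-points, and for $r>0$, put
\[
m=\lceil rn\rceil,\qquad e_n=e_n(u,v,r)=\Delta(u^n,v^m)/\|u^n\|.
\]
We consider three levels of accuracy:
\begin{equation}\label{E:rates}
e_n=o(1)\ \ (p=2),\qquad e_n=o(n^{-1/2})\ \ (p=3),\qquad e_n=O(n^{-1})\ \ (p=4).
\end{equation}

\begin{assumption}
For a fixed $p\in\{2,3,4\}$, our conditions are the following.
\begin{enumerate}
\item[\rm(I)] IID scaling: $\tau^n(u^n)=n\tau(u)$ for all $u$ and $n$.
\item[\rm(S$_p$)] Invariance under approximate sufficiency: if $e_n(u,v,r)$ has the accuracy (\ref{E:rates}), then $\tau^n(u^n)-\tau^m(v^m)=o(n)$.
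\end{enumerate}
\end{assumption}

Under (I), the conclusion of (S$_p$) is simply $\tau(u)=r\tau(v)$. A smaller tolerance means fewer constraints, so (S$_2$) implies (S$_3$), which implies (S$_4$). The conditions refer only to $\cM$ and its IID extensions. They involve no normal distribution and no normalisation by the Fisher metric. The idea of imposing an axiom through approximate conversion of IID tangent vectors is taken from \cite{Matsumoto}.

\begin{remark}
Dowty's assumptions (A1)--(A3) imply (I) and (S$_2$), and hence (S$_4$). Indeed, (I) is his (A1). If $e_n\to0$, then $\kappa_2(u)=r\kappa_2(v)$ by Lemma~\ref{L:nec} below. After standardising and rotating the canonical statistics, both $n^{-1/2}u^n$ and $(r/m)^{1/2}v^m$ therefore become sequences of the form $(P_n,fP_n)$, with the same linear function $f$ and with $P_n$ tending to the standard normal law. By (A1) and (A2) their squared norms are the constants $g(u)$ and $rg(v)$, and (A3) makes these equal.
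\end{remark}

\section{The main theorem}
\label{S:main}

\begin{theorem}\label{T:main}
Let $p\in\{2,3,4\}$, let $\cM$ be $p$-regular, and extend tensors to $\cM^n$ by {\rm(I)}.
\begin{enumerate}
\item[\rm(a)] A metric $g$ satisfies {\rm(S$_p$)} if and only if $g=cg^F$ for a constant $c>0$.
\item[\rm(b)] If $p\ge3$, a symmetric cubic tensor $\tau$ satisfies {\rm(S$_p$)} if and only if $\tau=\alpha\kappa_3$ for a constant $\alpha\in\R$. So the statistical connections whose cubic tensor satisfies {\rm(S$_p$)} are the $\alpha$-connections.
\end{enumerate}
\end{theorem}

The case $p=2$ is close to the arguments of \cite{Dowty,Matsumoto}, and the main content lies in the cases $p=3,4$. We first determine when the accuracies (\ref{E:rates}) occur. Throughout, $\varphi_X$ is the characteristic function of $X$, and $C$ denotes constants independent of $n$.

\subsection{Accuracy and cumulants}

\begin{lemma}\label{L:suff}
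Let $\cM$ be $p$-regular with $p\in\{2,3,4\}$, and let $u,v\ne0$. If $\kappa_j(u)=r\kappa_j(v)$ for $2\le j\le\min(p,3)$, then $e_n(u,v,r)$ has the accuracy (\ref{E:rates}).
\end{lemma}

\begin{proof}
Let $X_n=S_n(u)/\sqrt n$, $Y_n=S_m(v)/\sqrt n$ and $D_n=\sup|L_{X_n}-L_{Y_n}|$. By Lemma~\ref{L:def} and (\ref{E:norm}), $e_n\le CD_n$. The appendix shows that, for integrable $X,Y$ and all $\Omega>0$,
\begin{equation}\label{E:smooth}
\sup|L_X-L_Y|\le\frac1\pi\int_{-\Omega}^{\Omega}\frac{|\varphi_X-\varphi_Y|}{t^2}\,dt
+\frac{C_0}{\Omega^2}\int_{-\Omega}^{\Omega}\bigl(|\varphi_X|+|\varphi_Y|\bigr)\,dt ,
\end{equation}
where $C_0$ is an absolute constant.

Let $\Lambda_u=\log\varphi_{s_u}$ and $\Lambda_v=\log\varphi_{s_v}$ near $0$. Choose $t_0,b>0$ so that, for $|t|\le t_0$, both have real part at most $-bt^2$ and modulus at most $Ct^2$. By Taylor's theorem and the hypothesis,
\[
|\Lambda_u(t)-r\Lambda_v(t)|=|t|^p\epsilon(t)\qquad(|t|\le t_0),
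\]
where $\epsilon$ is bounded, and $\epsilon(t)\to0$ as $t\to0$ if $p<4$.

Take $\Omega=t_0\sqrt n$ and $b'=b\min(1,r)$. On $[-\Omega,\Omega]$, both $\varphi_{X_n}=\exp(n\Lambda_u(t/\sqrt n))$ and $\varphi_{Y_n}=\exp(m\Lambda_v(t/\sqrt n))$ have modulus at most $e^{-b't^2}$. Since $|m-rn|\le1$ and $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$,
\[
|\varphi_{X_n}(t)-\varphi_{Y_n}(t)|\le e^{-b't^2}\bigl(n^{1-p/2}|t|^p\epsilon(t/\sqrt n)+Ct^2/n\bigr).
\]
So (\ref{E:smooth}) gives
\[
D_n\le n^{1-p/2}\int_{-\Omega}^{\Omega}|t|^{p-2}\epsilon(t/\sqrt n)\,e^{-b't^2}dt+\frac Cn .
\]
The integral is bounded, and for $p<4$ it tends to zero by dominated convergence.
\end{proof}

No density or non-lattice condition was needed. We prove the converse in a slightly more general form, for use in Theorem~\ref{T:sharp}.

\begin{lemma}\label{L:nec}
Let $\cM$ be $q$-regular with $q\in\{2,3,4\}$, and let $u,v\neq0$. Suppose that $m_n/n\to r\in(0,\infty)$, $\lambda_n\to1$ and
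\begin{equation}\label{E:fine}
\Delta\bigl(u^n,(\lambda_nv)^{m_n}\bigr)/\|u^n\|=o(n^{1-q/2}).
\end{equation}
Then $\kappa_j(u)=r\kappa_j(v)$ for $2\le j\le q$.
\end{lemma}

\begin{proof}
Let $X_n=S_n(u)/\sqrt n$ and $Y_n=\lambda_nS_{m_n}(v)/\sqrt n$, so that $\sup|L_{X_n}-L_{Y_n}|=o(n^{1-q/2})$. Every Schwartz function satisfies $f(x)=\frac12\int f''(c)|x-c|\,dc$, and therefore $\E f(X_n)-\E f(Y_n)=o(n^{1-q/2})$. Taking $f(x)=\int w(t)e^{itx}dt$ gives
\begin{equation}\label{E:test}
\int w\,(\varphi_{X_n}-\varphi_{Y_n})\,dt=o(n^{1-q/2})\qquad\text{for all }w\in C_c^\infty(\R).
\end{equation}
On the other hand, locally uniformly in $t$,
\begin{gather*}
\log\varphi_{X_n}(t)-\log\varphi_{Y_n}(t)=\sum_{j=2}^q b_{j,n}\frac{(it)^j}{j!}+o(n^{1-q/2}),\\
b_{j,n}=n^{-j/2}\bigl(n\kappa_j(u)-m_n\lambda_n^j\kappa_j(v)\bigr).
\end{gather*}
By (\ref{E:test}) the normal limits of $X_n$ and $Y_n$ coincide, so $\beta_n=\max_j|b_{j,n}|$ tends to zero.

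Suppose that $\beta_n$ is not $o(n^{1-q/2})$. Pass to a subsequence on which $n^{1-q/2}=O(\beta_n)$ and $b_{j,n}/\beta_n\to b_j$. The $b_j$ are not all zero, and
\[
\frac{\varphi_{X_n}(t)-\varphi_{Y_n}(t)}{\beta_n}\longrightarrow e^{-\kappa_2(u)t^2/2}\sum_{j=2}^qb_j\frac{(it)^j}{j!}
\]
locally uniformly. This contradicts (\ref{E:test}). Hence $b_{j,n}=o(n^{1-j/2})$ for $2\le j\le q$, which is the assertion.
\end{proof}

\subsection{Proof of the main theorem}

Matching a third cumulant by adjusting a sample size is an old device in distributional approximation (see, e.g., \cite{Hall}). Here it supplies enough accurate conversions to determine the tensors.

\begin{proof}[Proof of Theorem \ref{T:main}]
Lemma~\ref{L:nec} with $q=\min(p,3)$ shows that $\kappa_2$ satisfies (S$_p$), and that $\kappa_3$ does so when $p\ge3$.

Conversely, let $\tau$ be a symmetric tensor of order $k$ satisfying (S$_p$). If $p=k=2$, Lemma~\ref{L:suff} applies to any non-zero $u,v$ with $r=\kappa_2(u)/\kappa_2(v)$, so $\tau/\kappa_2$ is constant. From now on let $p\ge3$, and put $\zeta(u)=\kappa_3(u)/\kappa_2(u)$ for $u\neq0$.

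\emph{Claim 1: If $\zeta(u)=\lambda\zeta(v)$ with $\lambda\ne0$, then}
\[
\frac{\tau(u)}{\kappa_2(u)}=\lambda^{k-2}\,\frac{\tau(v)}{\kappa_2(v)}.
\]
Let $r=\kappa_2(u)/\kappa_2(\lambda v)$. Since $\zeta(u)=\zeta(\lambda v)$, we also have $\kappa_3(u)=r\kappa_3(\lambda v)$. Lemma~\ref{L:suff} and (S$_p$) give $\tau(u)=r\lambda^k\tau(v)$, and dividing by $\kappa_2(u)=r\lambda^2\kappa_2(v)$ proves the claim.

\emph{Claim 2: If $\tau=g$ is a metric, then $g/\kappa_2$ is constant.}
By Claim 1, this ratio is constant on $\{\zeta\ne0\}$ and constant on $\{\zeta=0\}$, so it takes at most two values. It is a continuous function on the projectivised tangent bundle of $\Theta$, which is connected. This proves the claim and part (a).

\emph{Claim 3: If $k=3$, then $\tau=\alpha\kappa_3$.}
If $\zeta(u)$ and $\zeta(v)$ are non-zero, Claim 1 with $\lambda=\zeta(u)/\zeta(v)$ gives $\tau(u)/\kappa_3(u)=\tau(v)/\kappa_3(v)$. If $\zeta(u)=0$, Claim 1 with $v=u$ and $\lambda=2$ gives $\tau(u)=0$. This proves the claim and part (b).
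\end{proof}

\begin{remark}
Part (b) depends on tightening the tolerance. Under (S$_2$), Lemma~\ref{L:suff} with $v=2u$ and $r=1/4$ forces every symmetric cubic tensor to vanish.
\end{remark}

\subsection{Optimality of the rate}

Say that $\tau$ is \emph{$o(1/n)$-invariant} if $\tau(u)=r\tau(v)$ whenever (\ref{E:fine}) holds with $q=4$ for some $m_n/n\to r\in(0,\infty)$ and $\lambda_n\to1$. We allow arbitrary $m_n$ and $\lambda_n$ so that the examples below owe nothing to the rounding of $rn$.

Call a one-parameter exponential family \emph{Tweedie} if $\psi''\psi''''=\beta(\psi''')^2$ for a constant $\beta$. This says that the variance is a power or an exponential of an affine function of the mean (cf.\ \cite{Jorgensen}). The normal location, Poisson and gamma scale families are Tweedie. The Bernoulli and geometric families are not.

\begin{theorem}\label{T:sharp}
\begin{enumerate}
\item[\rm(a)] For every $d\ge1$ there is a $d$-dimensional regular exponential family carrying a smooth metric and a smooth symmetric cubic tensor which are $o(1/n)$-invariant, but are not constant multiples of $\kappa_2$ and $\kappa_3$.
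\item[\rm(b)] Let $\cM$ be a one-parameter regular exponential family. If $\cM$ is not Tweedie, it carries a smooth $o(1/n)$-invariant metric that is not a constant multiple of $g^F$. If $\cM$ is Tweedie, then exact invariance suffices: any metric with $ng(u)=mg(v)$ whenever $\Delta(u^n,v^m)=0$ is a constant multiple of $g^F$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{L:nec}, a tensor is $o(1/n)$-invariant if it is a function of $(\kappa_2,\kappa_3,\kappa_4)$ that is positively homogeneous of degree one.

(a) Take the product of the geometric family, with mean $\mu$ and variance $V=\mu(1+\mu)$, and the standard normal location family on $\R^{d-1}$. A tangent vector with natural components $(a,b)\in\R\times\R^{d-1}$ has
\[
\kappa_2=a^2V+|b|^2,\qquad\kappa_3=a^3V(1+2\mu),\qquad\kappa_4=a^4V(1+6V).
\]
Define a metric and a cubic tensor by
\[
g=\kappa_2+a^2V\,\frac{1+4V}{1+6V},\qquad\tau=a\,\kappa_2\,\frac{1+6V}{1+2\mu}.
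\]
They equal $\kappa_2+\kappa_3^2/\kappa_4$ and $\kappa_2\kappa_4/\kappa_3$ where $\kappa_4\ne0$, and they equal $\kappa_2$ and $0$ where $\kappa_4=0$. So both are $o(1/n)$-invariant. On vectors with $b=0$, both $g/\kappa_2-1$ and $\kappa_3/\tau$ equal $(1+4V)/(1+6V)$, which is not constant.

(b) If $\psi'''\equiv0$, the family is Tweedie and all vectors with $\kappa_2=1$ have standard normal scores, so the conclusion is immediate. Otherwise $\rho=\psi''\psi''''/(\psi''')^2$ is meromorphic, with a pole of order $j+1$ at each zero of $\psi'''$ of order $j$.

If $\cM$ is not Tweedie, then $F=1/(1+\rho^2)$ is analytic and non-constant on $\Theta$. It equals $\kappa_3^4/(\kappa_3^4+\kappa_2^2\kappa_4^2)$ where $\kappa_3\ne0$, and it vanishes where $\psi'''=0$. So $(1+F)g^F$ is the required metric.

If $\cM$ is Tweedie, then $\rho$ has no poles, so $\gamma=\psi'''/(\psi'')^{3/2}$ has no zeros. Fix $u=(\theta,1)$. For each $\phi\in\Theta$, choose $v=(\phi,\lambda)$ with $\zeta(v)=\zeta(u)$. Then $\kappa_j(u)=r\kappa_j(v)$ for $j=2,3$, where $r=\gamma(\phi)^2/\gamma(\theta)^2$. The functions $\psi''(\theta+t)$ and $r\lambda^2\psi''(\phi+\lambda t)$ solve $yy''=\beta(y')^2$ with the same $y(0)>0$ and $y'(0)$, so they agree near $t=0$. If $r=m/n$ is rational, it follows that $S_n(u)$ and $S_m(v)$ have the same moment generating function near $0$, and hence the same law. So $g/g^F$ takes the same value at $\theta$ and $\phi$. Finally, $r$ is an analytic function of $\phi$ that equals $1$ at $\theta$, so it is rational on a dense set. By continuity, $g/g^F$ is constant.
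\end{proof}

\section{Extensions to sequential sampling}
\label{S:seq}

A \emph{stopping rule} $\sigma$ is a stopping time, with values in $\{0,1,2,\dots\}$, for the observations $x_1,x_2,\dots$ and an auxiliary randomisation whose law is free of $\theta$. Let $u\in T_\theta\Theta$, and suppose that $\E\sigma<\infty$ under $P_\theta$. Differentiating the law of the stopped data on each event $\{\sigma=n\}$ gives a tangent vector $u^\sigma$ with score $S_\sigma(u)$. By Wald's identities, this score is centred and
\begin{equation}\label{E:wald}
\E S_\sigma(u)^2=\E\sigma\cdot\kappa_2(u).
\end{equation}
The sequential form of (I) is $g(u^\sigma)=\E\sigma\cdot g(u)$, and we extend $g$ by this formula. Call $g$ \emph{sequentially invariant} if $g(u^\sigma)=g(v^{\sigma'})$ whenever $\Delta(u^\sigma,v^{\sigma'})=0$. Call it \emph{sequentially monotone} if $g(u^\sigma)\ge g(v^{\sigma'})$ whenever a Markov kernel maps $u^\sigma$ exactly to $v^{\sigma'}$. Neither condition involves a limit.

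A non-zero vector $u$ is \emph{spread out} if the law of some $S_\ell(u)$ has a non-zero absolutely continuous part. It is \emph{arithmetic} if a non-zero multiple of $s_u$ is integer-valued.

\begin{theorem}\label{T:exact}
\begin{enumerate}
\item[\rm(a)] Let $\cM$ be $\infty$-regular, and suppose that the vectors which are spread out or arithmetic are dense in $T\Theta$. Then a metric is sequentially invariant if and only if it is a constant multiple of $g^F$.
\item[\rm(b)] On any $2$-regular model, a metric is sequentially monotone if and only if it is a constant multiple of $g^F$.
\end{enumerate}
\end{theorem}

Part (a) covers every regular exponential family in which some sum $T(x_1)+\dots+T(x_\ell)$ has a density, since all non-zero vectors are then spread out. It also covers those in which $T$ takes values in $\Z^d$. There $(\theta,a)$ is arithmetic whenever $a\ne0$ and $\nabla\psi(\theta)$ are rational, and such vectors are dense because $\nabla\psi$ is a local diffeomorphism.

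\begin{proof}
The Fisher metric has both properties, by (\ref{E:wald}), (\ref{E:coupling}) and Jensen's inequality. For the converse in (a), we stop different score walks at a common law. The first claim is a form of Rost's embedding criterion \cite{Rost}.

\emph{Claim 1: Let $S_j$ be a random walk from $0$ with step law $F$. If a probability measure $\mu$ and a finite non-negative measure $\eta$ satisfy}
\begin{equation}\label{E:rost}
\delta_0+\eta*F=\eta+\mu,
\end{equation}
\emph{then $S_\sigma\sim\mu$ for a stopping rule of finite mean.}
Let $q=d\mu/d(\eta+\mu)$, and stop with probability $q(x)$ whenever the walk is at $x$. The laws $\nu_j$ of $S_j$ on $\{\sigma\ge j\}$ satisfy $\nu_0=\delta_0$ and $\nu_{j+1}=((1-q)\nu_j)*F$. Induction on the partial sums, using (\ref{E:rost}), gives $\sum_j\nu_j\le\eta+\mu$. Hence $\E\sigma=\sum_j\int(1-q)\,d\nu_j\le\eta(\R)$. The law of $S_\sigma$ is $q\sum_j\nu_j\le\mu$, and equality holds because both sides have mass one.

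For $R>0$ put $h(x)=\frac R4(1+|x|/R)^{-2}$. As a distribution, $h''=\mu_R-\delta_0$, where $\mu_R$ is the probability measure with density
\[
\frac3{2R}(1+|x|/R)^{-4}\le\frac{6}{R^2}\,h(x).
\]
Also $|h(x-y)/h(x)-1|\le(1+|y|/R)^2-1$. So for any rapidly decreasing function $\beta$,
\begin{equation}\label{E:flat}
\sup_x\Bigl|\frac{(h*\beta)(x)}{h(x)}-\int\beta\Bigr|\longrightarrow0\qquad(R\to\infty).
\end{equation}
The same holds on $\Z$, with sums in place of integrals.

\emph{Claim 2: If $u$ is spread out and $R$ is large enough, then $S_\sigma(u)\sim\mu_R$ for a stopping rule of finite mean.}
The law of some $S_\ell(u)$ dominates a non-zero measure with bounded density. So the law $F_0$ of $S_{2\ell}(u)$ dominates one with continuous density. We can therefore write $F_0=\epsilon G+(1-\epsilon)B$, where $0<\epsilon<1$, $G$ and $B$ are probability measures, and $G$ has a smooth, compactly supported density.

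We use the standard splitting construction. Take observations in batches of $2\ell$, and mark a batch with probability $\epsilon\,dG/dF_0$, evaluated at its total score. The increments of the walk between successive marks are IID with law
\[
F=G*\sum_{j\ge0}\epsilon(1-\epsilon)^jB^{*j}.
\]
This law is centred by Wald's identity, and it has a Schwartz density because $B$ has all moments. Each increment uses $2\ell/\epsilon$ observations on average. By Wald's identity again, it suffices to stop the $F$-walk in finite mean time.

Let $\varphi$ be the characteristic function of $F$. The function $(1-\varphi(t))/t^2$ extends smoothly to $t=0$ and has no zeros. Thus $t^2\varphi/(1-\varphi)$ is the Fourier transform of a real Schwartz function $\beta$, with $\int\beta=2/\operatorname{Var}(F)>0$. Define
\[
\eta=\delta_0-\mu_R+(h*\beta)(x)\,dx .
\]
Since $t^2\hat h=1-\hat\mu_R$, we have $\hat\eta\,(1-\varphi)=1-\hat\mu_R$, which is (\ref{E:rost}). By (\ref{E:flat}), $h*\beta\ge6h/R^2$ for large $R$, so $\eta\ge0$ and Claim 1 applies.

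\emph{Claim 3: There are laws $\mu_R'\ne\delta_0$ on $\Z$ with the following property. If the support of $s_u$ generates the group $\Z$ and $R$ is large enough, then $S_\sigma(u)\sim\mu'_R$ for a stopping rule of finite mean.}
Put
\[
\mu_R'(j)=1_{\{j=0\}}+h(j+1)-2h(j)+h(j-1).
\]
This is a probability measure other than $\delta_0$, because $h$ is strictly convex on each half-line and $|h'|\le\frac12$. The function $1-\varphi_{s_u}$ is smooth and periodic, and its only zeros are double zeros at the points of $2\pi\Z$. So $(2-2\cos t)/(1-\varphi_{s_u})$ is smooth. Its Fourier coefficients $\beta(j)$ are real and rapidly decreasing, with sum $2/\kappa_2(u)$. The discrete convolution $\eta=h*\beta$ satisfies $\hat\eta\,(1-\varphi_{s_u})=1-\hat\mu'_R$, and it is positive for large $R$ by (\ref{E:flat}). Claim 1 applies again.

Now suppose that $S_\sigma(u)$ and $S_{\sigma'}(v)$ have the same non-degenerate law. Sequential invariance gives $\E\sigma\cdot g(u)=\E\sigma'\cdot g(v)$, and (\ref{E:wald}) gives the same identity for $\kappa_2$. So $g(u)/\kappa_2(u)=g(v)/\kappa_2(v)$. By Claims 2 and 3, this ratio is constant on the spread out vectors and, after rescaling them, constant on the arithmetic vectors. By density and continuity it takes at most two values on all non-zero vectors. Connectedness, as in Theorem~\ref{T:main}, now proves (a).

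For (b), let $\kappa_2(u)=\kappa_2(v)=1$, and fix $\epsilon,R>0$. Put $Y=S_m(v)/\sqrt m$ and $n=\lceil(1+\epsilon)m\rceil$, and let $Z$ be standard normal. As $m\to\infty$, the functions $L_Y$ and $L_{S_n(u)/\sqrt m}$ converge locally uniformly to $L_Z$ and $L_{\sqrt{1+\epsilon}Z}$, and the second limit is everywhere strictly larger. So for large $m$,
\begin{equation}\label{E:centre}
L_{S_n(u)/\sqrt m}\ge L_Y\quad\text{on }[-R,R].
\end{equation}
By (\ref{E:norm}) there is $b>0$ with $\E(\pm S_j(u))_+\ge b\sqrt j$ for all $j\ge1$. Let $\xi$ be an auxiliary variable distributed as $|Y|$, and set
\[
\sigma=n+\lceil m\xi^2/b^2\rceil\,1_{\{\xi>R\}},\qquad X=S_\sigma(u)/\sqrt m .
\]
Since $\sigma\ge n$, Jensen's inequality and (\ref{E:centre}) give $L_X\ge L_Y$ on $[-R,R]$. For $c>R$, on the event $\{\xi>c\}$ we have $\E[(\pm X-c)_+\mid\xi]\ge b\sqrt{\sigma/m}-c\ge\xi-c$. Hence
\[
\E(\pm X-c)_+\ge\E(\xi-c)_+\ge\E(\pm Y-c)_+ .
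\]
As $X$ and $Y$ are centred, $L_X\ge L_Y$ everywhere. By Lemma~\ref{L:def}, a kernel maps $u^\sigma$ exactly to $v^m$, so $mg(v)\le\E\sigma\cdot g(u)$. Letting $m\to\infty$, and using $\E Y^2=1$ with the central limit theorem, we get
\[
g(v)\le\bigl(1+\epsilon+b^{-2}\,\E[Z^21_{\{|Z|>R\}}]\bigr)\,g(u).
\]
Let $R\to\infty$ and $\epsilon\to0$, and then exchange $u$ and $v$. This gives $g(u)=g(v)$.
\end{proof}

\section{Extensions to higher-order tensors}
\label{S:higher}

The higher Amari--Chentsov tensors $\E s_u^k$ need not satisfy (I). For example, $\E S_n(u)^4=n\kappa_4(u)+3n^2\kappa_2(u)^2$. They are, however, universal polynomials in the cumulant tensors
\[
\kappa_k(u_1,\dots,u_k)=\operatorname{cum}(s_{u_1},\dots,s_{u_k}),
\]
which do satisfy (I). We now characterise the cumulant tensors among all covariant tensors, symmetric or not. The result is in the spirit of Mattner's characterisation of cumulants as the continuous additive functionals on laws with all moments \cite{Mattner}, but here only the laws generated by one model are available.

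A \emph{frame} $\bu=(u_1,\dots,u_k)$ is any $k$-tuple of vectors in one tangent space of $\Theta$. A list $U=(\bu^1,\dots,\bu^n)$ of frames is a frame for the product model $\{P_{\theta_1}\times\dots\times P_{\theta_n}\}$. Its score $S(U)\in\R^k$ is a sum of $n$ independent score vectors. We extend a tensor $\tau$ of order $k$ by the product formula $\tau(U)=\sum_i\tau(\bu^i)$, which reduces to (I) on the diagonal (cf.\ \cite[Remark 5]{Dowty}). We define $\Delta$ for frames by using a single kernel for all $k$ components and adding their errors. The invariance condition is as follows.
\begin{enumerate}
\item[(P$_N$)] Let $U_n,V_n$ be lists of $n$ frames, with all vectors in a fixed bounded subset of finitely many tangent spaces. If $\Delta(U_n,V_n)/\sqrt n=O(n^{-N})$, then $\tau(U_n)-\tau(V_n)=o(n)$.
\end{enumerate}
This condition becomes weaker as $N$ increases.

\begin{theorem}\label{T:higher}
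Let $\cM$ be $\infty$-regular, let $k\ge2$, and fix any $N>k/2-1$. A covariant tensor of order $k$ satisfies {\rm(P$_N$)} if and only if it is a constant multiple of $\kappa_k$.
\end{theorem}

\begin{proof}
\emph{Claim 1: $\kappa_k$ satisfies {\rm(P$_N$)}.}
Let $U_n,V_n$ be as in the hypothesis of (P$_N$), and put $X_n=S(U_n)/\sqrt n$ and $Y_n=S(V_n)/\sqrt n$. Their cumulants of each order are bounded in $n$, and hence so are their moments. By (\ref{E:coupling}) and Jensen's inequality,
\[
|\E f(X_n)-\E f(Y_n)|\le C\operatorname{Lip}(f)\,n^{-N}\qquad\text{for convex Lipschitz }f.
\]
Let $q$ be a monomial of degree at most $k$, and let $\chi$ be a smooth cutoff equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. For $R\ge1$, the gradient and Hessian of $q(x)\chi(x/R)$ are $O(R^k)$. The function $R(R^2+|x|^2)^{1/2}$ is convex and $R$-Lipschitz, with Hessian at least $5^{-3/2}I$ for $|x|\le2R$. So $q(x)\chi(x/R)$ is a difference of convex functions with Lipschitz constants $O(R^{k+1})$. Hence, for every $A>0$,
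\[
\E q(X_n)-\E q(Y_n)=O(R^{k+1}n^{-N})+O(R^{-A}).
\]
With $R=n^\epsilon$, $\epsilon$ small and $A$ large, this is $o(n^{1-k/2})$. Cumulants are polynomials in moments, so $n^{-k/2}(\kappa_k(U_n)-\kappa_k(V_n))=o(n^{1-k/2})$, as required.

Conversely, let $\tau$ satisfy (P$_N$), and suppose that $\kappa_k(\bu)=\kappa_k(\bv)$. It suffices to prove $\tau(\bu)=\tau(\bv)$. For then $\tau$ is a function of $\kappa_k$, and linearity in the first argument makes this function linear. Fix an integer $J\ge\max\{k,\,2(k+2)N+1\}$.

\emph{Claim 2: There are lists $U,V$ of equal length whose scores have the same moments up to order $J$, with $\tau(U)-\tau(V)$ a positive multiple of $\tau(\bu)-\tau(\bv)$.}
Inverting a Vandermonde matrix gives integers $c_0,\dots,c_J$ and $D>0$ with
\[
\sum_{a=0}^Jc_aa^j=D\,1_{\{j=1\}}\qquad(0\le j\le J),
\]
where $0^0=1$. For $\ba\in\{0,\dots,J\}^k$, put $c_\ba=\prod_ic_{a_i}$ and $\ba\bu=(a_1u_1,\dots,a_ku_k)$. If $c_\ba>0$, put $c_\ba$ copies of $\ba\bu$ into $U$ and $c_\ba$ copies of $\ba\bv$ into $V$. If $c_\ba<0$, put $|c_\ba|$ copies of each into the opposite list.

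For a multi-index $\alpha$ with $1\le|\alpha|\le J$, the $\alpha$-cumulants of $S(U)$ and $S(V)$ differ by $\sum_\ba c_\ba\ba^\alpha$ times the corresponding difference for $\bu$ and $\bv$. The first factor vanishes unless $\alpha=(1,\dots,1)$, and in that case the second vanishes. By multilinearity, $\tau(U)-\tau(V)=D^k(\tau(\bu)-\tau(\bv))$. This proves the claim.

Fix a non-zero vector $w$, and choose $t_0,b>0$ with $|\varphi_{s_w}(t)|\le e^{-bt^2}$ for $|t|\le t_0$. For each $1\le i\le k$ and $0\le j\le J$, take $n$ copies of the frame with $n^{-j/4}w$ in position $i$ and zeros elsewhere. Call the resulting list $B_n$. Let $U_n$ consist of $B_n$ and $n$ copies of $U$, and let $V_n$ consist of $B_n$ and $n$ copies of $V$. The purpose of $B_n$ is to remove lattice effects.

\emph{Claim 3: $\Delta(U_n,V_n)/\sqrt n=O(n^{-N})$.}
Put $\Omega=t_0n^{1/2+J/4}$. The characteristic function of $S(B_n)/\sqrt n$ is
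\[
\prod_{i,j}\varphi_{s_w}(t_in^{-1/2-j/4})^n .
\]
For $|t|_\infty\le t_0\sqrt n$, the factors with $j=0$ bound its modulus by $e^{-b|t|^2}$. For $t_0\sqrt n\le|t|_\infty\le\Omega$, some argument has modulus in $[t_0n^{-1/4},t_0]$, which gives the bound $\exp(-bt_0^2\sqrt n)$. By Claim 2 and Taylor's theorem,
\[
|\varphi_{S(U)}(t/\sqrt n)^n-\varphi_{S(V)}(t/\sqrt n)^n|\le Cn^{(1-J)/2}|t|^{J+1}.
\]
So $X_n=S(U_n)/\sqrt n$ and $Y_n=S(V_n)/\sqrt n$ satisfy
\[
\int_{[-\Omega,\Omega]^k}|\varphi_{X_n}-\varphi_{Y_n}|\,dt=O(n^{(1-J)/2}).
\]
Let $W$ be an independent vector whose coordinates are IID with the density used in the appendix. By Fourier inversion, $X_n+W/\Omega$ and $Y_n+W/\Omega$ have densities $f_1,f_2$ with $\sup|f_1-f_2|=O(n^{(1-J)/2})$. Their second moments are bounded. Using a maximal coupling and splitting the integral at $|x|=n^N$, we bound their $L^1$-Wasserstein distance by
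\[
\int|x|\,|f_1-f_2|\,dx\le Cn^{(k+1)N+(1-J)/2}+Cn^{-N}=O(n^{-N}).
\]
Since $1/\Omega=O(n^{-N})$, there is also a coupling with $\E|X_n-Y_n|=O(n^{-N})$. Lift it to the sample spaces, as in Lemma~\ref{L:def}. By (\ref{E:coupling}), the resulting kernels in both directions have errors at most $C\sqrt n\,\E|X_n-Y_n|$. This proves the claim.

The common length of $U_n$ and $V_n$ is a fixed multiple of $n$. Padding with zero frames gives lists of the intermediate lengths and does not change the laws of the scores. So (P$_N$) applies, and it yields $nD^k(\tau(\bu)-\tau(\bv))=o(n)$. Hence $\tau(\bu)=\tau(\bv)$.
\end{proof}

\begin{remark}
For $k=3$, Theorem~\ref{T:higher} applies to the difference between an arbitrary affine connection and the Levi-Civita connection of $g^F$, with its index lowered. It therefore singles out the $\alpha$-connections without assuming that the torsion vanishes or that $\nabla g^F$ is symmetric.
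\end{remark}

\section{Discussion}
\label{S:disc}

The main theorem rests on a count of parameters. When two tangent directions are compared through IID samples, two quantities are free: the relative length of the vectors and the ratio of the sample sizes. The central limit argument of \cite{Dowty} matches only the variances. Using both quantities, we can match the third cumulants as well, and the error drops to $O(1/n)$. The resulting comparisons still determine the metric, and they are now fine enough to determine the Amari--Chentsov tensor. No freedom is left to match the fourth cumulants, so $\kappa_2\kappa_4/\kappa_3^2$ survives as an invariant at accuracy $o(1/n)$ and produces other metrics.

Larger classes of derived families provide more freedom. Independent observations with different weights can match any finite number of cumulants, and stopping rules can match entire distributions. Theorems~\ref{T:exact} and~\ref{T:higher} pay for this by prescribing the tensor on those larger families, so they complement Theorem~\ref{T:main} and do not contain it.

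As in \cite{Dowty}, our conditions compare individual tangent vectors, not whole models. We have not shown that the tolerances for $p=2$ and $p=3$ are optimal under those moment assumptions, and we do not know whether the density hypothesis in Theorem~\ref{T:exact}(a) can be removed.

\appendix

\section{A smoothing inequality}

We prove (\ref{E:smooth}), which is a variant of Esseen's smoothing inequality \cite[Ch.~XVI]{Feller}. Let $W$ be independent of $X$ and $Y$, with density proportional to $(\sin(x/6)/x)^6$. Then $W$ is symmetric and $\varphi_W$ vanishes outside $[-1,1]$. From $|x|=\pi^{-1}\int_\R(1-\cos tx)\,t^{-2}dt$ we obtain
\[
|L_{X+W/\Omega}(c)-L_{Y+W/\Omega}(c)|\le\frac1\pi\int_{-\Omega}^{\Omega}\frac{|\varphi_X-\varphi_Y|}{t^2}\,dt .
\]
To estimate the effect of adding $W/\Omega$, put
\[
\rho(x)=\E|x+W|-|x|=2\,\E(W-|x|)_+ .
\]
This function is non-negative and bounded, and it is $O(x^{-4})$ at infinity. The function
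\[
k(x)=\int_{-1}^1(1-|t|)^2e^{itx}dt=\frac{4(x-\sin x)}{x^3}
\]
is continuous, strictly positive and asymptotic to $4/x^2$. So $\rho\le C_0k$ for an absolute constant $C_0$, and
\[
0\le L_{X+W/\Omega}(c)-L_X(c)=\frac1\Omega\,\E\rho(\Omega(X-c))
\le\frac{C_0}{\Omega^2}\int_{-\Omega}^{\Omega}|\varphi_X|\,dt .
\]
The same bound holds for $Y$, and the triangle inequality gives (\ref{E:smooth}).

\end{document}
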